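\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\lact}{\mathbin{\rightharpoonup}}
\newcommand{\rate}[2]{{\ll}#1,#2{\gg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{State Space Dimension Thresholds \protect\\ For Data Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how small a nonlinear state space can be if it is to
fit random labels on the $T$ sequences of $N$ events. In dimension
$T^\alpha$, with $0<\alpha<1/2$, the least mean square error tends to
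$1-\rho(1/\alpha-1)$, where $\rho$ is Dickman's function. A classification
rate tending to $1$ requires $\alpha\ge 1/(1+\sqrt e)$. This condition is
also sufficient when the number of possible events is large compared
with~$N^2$.
\end{abstract}

\section{Introduction}

A bank that screens accounts for fraud does not reread the history of an
account at each transaction. It keeps a vector of features, called a
profile, and revises it as transactions arrive. The account is flagged when
a score computed from the profile is positive. How many features are needed
to fit a given table of labeled histories? The answer may depend on whether
the scores must reproduce the labels or need only have the right signs.

Grossman and Larson \cite{GL09} study profiles by means of realization
theory. Their Theorem~3.3 says that a formal series comes from a finite
dimensional state space exactly when its Lie rank is finite, and the state
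space they construct has dimension equal to that rank. They go on to define
the classification rate of a model on a learning set, and to show that near
to best realizations exist (their Theorem~4.4). This leaves two quantitative
questions. How good is the best realization of a given dimension? How far
below the Lie rank can the dimension go if only the classification rate
matters?

We consider these questions in the following setting. There are $m\ge2$
possible events, and so $T=m^N$ histories of length $N$. Each history
receives a random label $\pm1$. A realization of dimension $n$ consists of a
function $f$ on $\bbR^n$ and a vector field $E_a$ for each event $a$. It
gives the history $a_1\cdots a_N$ the score
\[
(E_{a_N}\cdots E_{a_1}f)(0).
\]
There is no restriction on the degrees or coefficients of $f$ and the $E_a$.
Counting parameters is therefore of little use: as soon as $n\ge mN$, the
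$N$-jet of $f$ alone has at least $T$ coefficients.

Put $n=\lfloor T^\alpha\rfloor$ and let $N\to\infty$. We prove the following.
\begin{enumerate}
\item If $\alpha>1/2$, every table can be reproduced exactly. If
$\alpha<1/2$, there are tables of labels whose best uniform approximation is
asymptotically no better than the zero series.
\item If $\alpha<1/2$, the least mean square error on random labels tends to
$1-\rho(1/\alpha-1)$. Here $\rho$ is Dickman's function, which gives the
density of integers without large prime factors.
\item Let
\[
\alpha_0=\frac1{1+\sqrt e}=0.3775\ldots.
\]
If $\alpha<\alpha_0$, then with high probability every realization gets the
sign wrong on a fixed positive fraction of the histories. If
$\alpha\ge\alpha_0$ and $m/N^2\to\infty$, the best classification rate tends
to~$1$.
\end{enumerate}
Thus the dimension $T^{1/2+o(1)}$ needed for exact realization can be
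lowered to $T^{\alpha_0}$ for classification, and to no smaller power of
$T$. The hypothesis $m/N^2\to\infty$ says that a typical history repeats no
event. It is used only for the construction in the third statement. All the
lower bounds hold for every $m\ge2$. The saving is a nonlinear effect, since
linear state spaces do no better than chance for any $\alpha<1/2$.

To explain the constant, we recall a classical theorem on linear classifiers
\cite{Cover}.

\begin{theorem}[Cover]
Given $T$ vectors in general position in $\bbR^k$, exactly
$2\sum_{i<k}\binom{T-1}{i}$ of their labelings are the signs of a linear form.
\end{theorem}

Random labels therefore become separable as $k/T$ passes $1/2$. We show that
the score vectors available in dimension $T^\alpha$ nearly form a linear
space of dimension $\rho(1/\alpha-1)T$, and $\alpha_0$ is the solution of
$\rho(1/\alpha-1)=1/2$. Cover's theorem does not itself apply. The set of
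score vectors is not exactly linear, and the histories are far from general
position, because commutators give short linear relations among them.

Section~2 fixes notation and states the results that we quote. Section~3
constructs the small state spaces and shows that they account for nearly all
the available freedom. Section~4 evaluates the best approximate
realizations. The main theorem, on classification rates, is in Section~5.

The Lie rank criterion is due to Fliess \cite{Fliess}; see also
\cite{Reut86,GL92} and, for recent work on convergence, \cite{BLM}. These
papers concern exact realization. The capacity estimates for control systems
in \cite{KOS,HRS} concern linear systems and recurrent networks with a fixed
parametrization. In \cite{GMT} it is shown that dimension $N-1$ suffices to
make the $T$ operators $E_{a_N}\cdots E_{a_1}$ linearly independent. That
result uses many initial states, while a realization has only one. We know
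of no earlier determination of the approximation error or classification
threshold for the class of all realizations of a given dimension.

Several of our methods have close precedents. The dimension count in
Section~3 rests on the decomposition of tensors studied by Thrall
\cite{Thrall,AGRSS}. Counting the signs of low rank matrices by real
algebraic geometry goes back to \cite{AFR}, and passing from random linear
independence to many threshold functions goes back to Zuev \cite{Zuev}. The
proof of Lemma~\ref{indep} follows the plan of \cite{KKMPSU} for erasure
codes, which combines an area identity with a sharp threshold. It also
borrows the idea of Reeves and Pfister \cite{RP,PR} of comparing nested codes
of nearly equal rate. The double transitivity used in \cite{KKMPSU} is
replaced here by an argument that shifts the positions in a word.

\section{Preliminaries}

Let $S_0$ be a set of $m\ge2$ events, let $S$ be the free monoid on $S_0$,
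and let $U=\bbR S$ be the bialgebra in which the events are primitive. Its
primitive elements form the free Lie algebra $P$ on $S_0$. Write $U_j$ and
$P_j$ for the parts of degree $j$, and put $\lambda_j=\dim P_j$. Then
$\sum_{i\mid j}i\lambda_i=m^j$, and the Lie elements that are multilinear in
$j$ given letters form a space of dimension $(j-1)!$; see \cite{Reut93}.

For $p\in U^*$ and $\ell\in P$, put $(\ell\lact p)(u)=p(u\ell)$. The
{\em Lie rank\/} of $p$ is $\dim(P\lact p)$. By \cite{Fliess}, or by
\cite[Theorem~3.3]{GL09} and its proof, $p$ has Lie rank at most $n$ if and
only if there are a right $U$-module algebra structure on
$R=\bbR[[x_1,\ldots,x_n]]$ and an element $f\in R$ such that
\[
p(u)=\epsilon(f\cdot u)\qquad(u\in U).
\]
Here $\epsilon$ is evaluation at $0$. The events act on $R$ by derivations,
which are the vector fields of the introduction.

Let $\Omega$ be the set of words of length $N$, and let $T=|\Omega|$. We
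identify $U_N^*$ with $\bbR^\Omega$ and give it the usual inner product.

\begin{dfn}
The set $\calR(n)\subseteq\bbR^\Omega$ consists of the restrictions to
$\Omega$ of the series of Lie rank at most $n$. A {\em labeling\/} is a
vector $y\in\{\pm1\}^\Omega$. The {\em classification rate\/} of
$q\in\bbR^\Omega$ on $y$ is
\[
\rate qy=\frac{|\{\,w\in\Omega\mid y_wq_w>0\,\}|}{T}.
\]
\end{dfn}

Only $N$-jets affect $\calR(n)$, so polynomial, smooth and formal
realizations give the same set. The rate is the pairing of
\cite[Section~4]{GL09} for a learning set with one profile for each history,
when the classifier is the sign of the observation $\epsilon(f\cdot w)$. Our
results are about these classifiers. Some such restriction is necessary,
since arbitrary set maps could store a whole history in one real coordinate.

All limits are taken as $N\to\infty$, with $\alpha$ fixed and $m=m(N)\ge2$
arbitrary unless otherwise stated. A random labeling is uniformly
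distributed. A {\em $\theta$-random subset\/} contains each element
independently with probability $\theta$. ``With high probability'' means
with probability tending to~$1$.

Dickman's function is the continuous function with $\rho(x)=1$ on $[0,1]$
and $x\rho'(x)=-\rho(x-1)$ for $x>1$. It is positive, decreases strictly on
$[1,\infty)$, and equals $1-\log x$ on $[1,2]$. For $0<\alpha<1/2$ put
\[
\delta=\delta(\alpha)=\rho(1/\alpha-1).
\]
Then $0<\delta<1$, and $\delta<1/2$ if and only if $\alpha<\alpha_0$.

We quote four results. A {\em sign vector\/} of a finite family of real
functions means its vector of signs at a point where none of them vanishes.
\begin{enumerate}
\item[(A)] Let $\nu(d,t)$ be the proportion of permutations of $d$ objects
with no cycle longer than $t$. For $d\ge t\ge1$,
\[
\rho(d/t)\le\nu(d,t)\le\rho\bigl((d+1)/(t+1)\bigr).
\]
See \cite[Theorem~1.17]{Ford}.
\item[(B)] A family of $M\ge s$ polynomials of degree at most $2$ in $s\ge1$
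real variables has at most $(8eM/s)^s\le(8eM)^s$ sign vectors
(Warren \cite[Theorem~3]{Warren}).
\item[(C)] In a finite ordered family of nonzero real linear forms, a
{\em circuit\/} is a minimal dependent subfamily, and a {\em broken
circuit\/} is a circuit with its least member removed. The number of sign
vectors equals the number of subfamilies containing no broken circuit
(Whitney and Zaslavsky; see \cite[Theorems~2.5 and~4.12]{Stanley}).
\item[(D)] Let $F$ be a nonconstant increasing $\{0,1\}$-valued function on
the subsets of a finite set. For $0<\theta<1$ and a $\theta$-random subset
$X$, put $h(\theta)=\bbE F(X)$. The {\em influence\/} of an element $i$ is
$g(i)=\bbE[F(X\cup\{i\})-F(X\setminus\{i\})]$. There is an absolute constant
$c>0$ such that
\[
h'(\theta)\ge c\,h(\theta)(1-h(\theta))\log\frac1{\max_i g(i)}
\]
(Talagrand \cite[Corollary~1.2]{Talagrand}).
\end{enumerate}
We also use the Hoeffding and bounded differences inequalities, and the
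estimate $\sum_{i\le\gamma T}\binom Ti\le2^{H(\gamma)T}$ for
$0\le\gamma\le1/2$, where $H$ is the binary entropy function.

\section{Construction of small state spaces}

The next theorem places $\calR(n)$ between a linear space and a small family
of translates of a linear space of almost the same dimension.

\begin{theorem}\label{structure}
Let $n=\lfloor T^\alpha\rfloor$.
\begin{enumerate}
\item If $\alpha>1/2$, then $\calR(n)=\bbR^\Omega$ for all large $N$.
\item If $0<\alpha<1/2$, then for all large $N$ there are subspaces
$K^-,K^+\subseteq\bbR^\Omega$, each of dimension $(\delta+o(1))T$, and a
homogeneous quadratic map $v:\bbR^s\to(K^+)^\perp$ with $s\log T=o(T)$, such
that
\[
K^-\subseteq\calR(n)\subseteq K^++v(\bbR^s).
\]
\end{enumerate}
\end{theorem}

\pf
For an integer $t$ with $1\le t\le N$, put
\begin{align*}
J_t&=\sum_{j>t}UP_j,\\
Z_t&=\sum_{t<j\le N-t}U_{N-j}P_j=U_t\,(J_t\cap U_{N-t}),\\
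K_t&=\{\,q\in U_N^*\mid q(Z_t)=0\,\}.
\end{align*}
The identity $\ell a=a\ell+[\ell,a]$ shows that $J_t$ is a two-sided ideal.
It is homogeneous in each letter and invariant under renaming the letters.
The quotient $U/J_t$ is the enveloping algebra of the free nilpotent Lie
algebra $P/\sum_{j>t}P_j$. With $d=N-t$, we have
\begin{equation}\label{dual}
K_t^*=U_N/Z_t=U_t\otimes(U/J_t)_d .
\end{equation}

\begin{lemma}\label{inner}
$K_t\subseteq\calR(3m^t)$.
\end{lemma}

\pf
Extend $q\in K_t$ to a series $p$ that vanishes on words of every other
length. The $P_j$ with $j\le t$ have total dimension at most $2m^t$. For
$t<j\le N-t$ we have $P_j\lact p=0$, by the definition of $K_t$. For
$j>N-t$, each series in $P_j\lact p$ is supported on the words of length
less than $t$, and there are fewer than $m^t$ such words. So $p$ has Lie
rank at most $3m^t$, as required.

\begin{lemma}\label{outer}
There is a homogeneous quadratic map $v:\bbR^s\to K_t^\perp$, with
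$s\le2Nnm^{N-t}$, such that $\calR(n)\subseteq K_t+v(\bbR^s)$.
\end{lemma}

\pf
For $t<j\le N-t$, let $\Phi_j(q)$ be the matrix with entries $q(u\ell)$,
where $u$ runs over the words of length $N-j$ and $\ell$ over a basis of
$P_j$. The linear map $\Phi=(\Phi_j)_j$ has kernel $K_t$. Hence there is a
linear map $\Psi$ from tuples of matrices to $K_t^\perp$ such that
$\Psi\Phi$ is the orthogonal projection onto $K_t^\perp$.

Suppose that $q$ is the restriction of a series $p$ of Lie rank at most $n$.
The columns of $\Phi_j(q)$ are restrictions of elements of $P\lact p$, so
this matrix has rank at most $n$. Write it as $A_jB_j$, where $A_j$ is
$m^{N-j}\times n$ and $B_j$ is $n\times\lambda_j$. Each factor has at most
$nm^{N-t}$ entries. The map
\[
v\bigl((A_j,B_j)_j\bigr)=\Psi\bigl((A_jB_j)_j\bigr)
\]
therefore has the stated properties.

\begin{lemma}\label{dimension}
Let $d\ge t$.
\begin{enumerate}
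\item The $d!$ rearrangements of a word with $d$ distinct letters span a
space of dimension $\nu(d,t)\,d!$ in $U/J_t$.
\item If $t\to\infty$ and $d/t\to x<\infty$, then
$m^{-d}\dim(U/J_t)_d\to\rho(x)$, uniformly in $m$.
\end{enumerate}
\end{lemma}

\pf
Apply the Poincar\'e--Birkhoff--Witt theorem to $U/J_t$. A multilinear basis
monomial is specified by a partition of the $d$ letters into blocks of size
at most $t$, together with one of $(j-1)!$ Lie elements for each block of
size $j$. Such a block also carries $(j-1)!$ cycles. This proves part~(1).

For part~(2), the same theorem and the identity
$\prod_{j\ge1}(1-z^j)^{-\lambda_j}=(1-mz)^{-1}$ give
\[
\sum_{i\ge0}\frac{\dim(U/J_t)_i}{m^i}z^i
=\prod_{j\le t}\bigl(1-(z/m)^j\bigr)^{-\lambda_j}
=\frac{\exp\bigl(-\sum_{j>t}c_jz^j\bigr)}{1-z},
\]
where $c_j=(jm^j)^{-1}\sum_{i\mid j,\ i>t}i\lambda_i$. On the other hand,
\[
\sum_{i\ge0}\nu(i,t)z^i=\exp\Bigl(\sum_{j\le t}\frac{z^j}j\Bigr)
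=\frac{\exp\bigl(-\sum_{j>t}z^j/j\bigr)}{1-z}.
\]
For $j>t$, the divisors omitted from $c_j$ are at most $j/2$. Since
$i\lambda_i\le m^i$, it follows that $0\le1/j-c_j\le2^{1-j/2}$.

Work modulo $z^{d+1}$, using the sum of the absolute values of the
coefficients as an algebra norm. The arguments of the exponentials in the
two numerators have norm at most $\sum_{t<j\le d}1/j\le\log(d/t)$. The
inequality $\|e^A-e^B\|\le\|A-B\|e^{\max(\|A\|,\|B\|)}$ now gives
\[
\bigl|m^{-d}\dim(U/J_t)_d-\nu(d,t)\bigr|\le\frac dt\sum_{j>t}2^{1-j/2}.
\]
The right side tends to $0$, and (A) proves part~(2).

\medskip

We return to Theorem~\ref{structure}. For part~(1), apply
Lemma~\ref{inner} with $t=\lceil N/2\rceil$, for which $Z_t=0$. For
part~(2), put
\[
t^-=\lfloor\alpha N\rfloor-2,\qquad
t^+=\lceil\alpha N+\sqrt N\rceil,\qquad K^\pm=K_{t^\pm}.
\]
Then $3m^{t^-}\le n$, so Lemmas~\ref{inner} and~\ref{outer} give the two
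inclusions, with
\[
\frac{s\log T}{T}\le2N^2m^{-\sqrt N}\log m\longrightarrow0 .
\]
Finally, $(N-t^\pm)/t^\pm\to1/\alpha-1$, so the dimensions are given by
(\ref{dual}) and Lemma~\ref{dimension}. Theorem~\ref{structure} is proved.

\section{Learning sets and best realizations}

We can now evaluate the error of the best realization, both in mean square
and in the supremum norm used in \cite[Section~4]{GL09}.

\begin{theorem}\label{approx}
Let $0<\alpha<1/2$ and $n=\lfloor T^\alpha\rfloor$.
\begin{enumerate}
\item For a random labeling $y$,
\[
\inf_{q\in\calR(n)}\frac1T\sum_{w\in\Omega}(y_w-q_w)^2
\longrightarrow1-\rho(1/\alpha-1)\quad\mbox{in probability.}
\]
\item There are labelings $y'$, one for each $N$, such that
\[
\inf_{q\in\calR(n)}\max_{w\in\Omega}|y'_w-q_w|\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

\pf
Use the notation of Theorem~\ref{structure}, and let $Q$ be the orthogonal
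projection onto $(K^+)^\perp$.

\begin{lemma}\label{correlation}
Fix $\gamma>0$. With high probability, $\|Qy\|^2\ge(1-\delta-\gamma)T$ and
\[
\ip y{Qq}\le\gamma\sqrt T\,\|Qq\|\qquad\mbox{for all }q\in\calR(n).
\]
\end{lemma}

\pf
The variable $\|Qy\|^2$ has mean $\operatorname{tr}Q=(1-\delta+o(1))T$ and
variance $2\sum_{w\ne w'}Q_{ww'}^2\le2T$. Chebyshev's inequality gives the
first assertion.

For $q\in\calR(n)$, the vector $Qq$ lies in the cone $v(\bbR^s)$. Choose a
maximal set $E$ of unit vectors in this cone whose mutual distances exceed
$T^{-1/2}$. This set is finite, and any two of its members differ by more
than $1/T$ in some coordinate. Choose $b\in(0,1/T)$ so that no member has a
coordinate in $b+T^{-1}\mathbb Z$. Distinct members of $E$ then give
distinct sign vectors of the polynomials
\[
v_w-b-i/T\qquad(w\in\Omega,\ i\in\mathbb Z,\ |i|\le T).
\]
By (B), $|E|\le(24eT^2)^s=e^{o(T)}$.

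For a fixed unit vector $x$, Hoeffding's inequality bounds the probability
that $\ip yx>\gamma\sqrt T/2$ by $e^{-\gamma^2T/8}$. With high probability
this happens for no $x\in E$. Every unit vector $x$ in the cone is within
$T^{-1/2}$ of $E$, and so satisfies $\ip yx\le\gamma\sqrt T/2+1$. This gives
the second assertion.

\medskip

If $y$ satisfies the conclusions of the lemma and $q\in\calR(n)$, then
\[
\|y-q\|^2\ge\|Qy\|^2-2\ip y{Qq}+\|Qq\|^2\ge(1-\delta-\gamma-\gamma^2)T .
\]
Conversely, the orthogonal projection of $y$ onto $K^-$ lies in $\calR(n)$.
By the same mean and variance calculation, its squared distance from $y$ is
$(1-\delta+o(1))T$ with high probability. This proves part~(1).

For part~(2), fix $0<\beta<1$ and choose $\gamma>0$ with
$\beta(1-\delta-\gamma)>2\gamma$. For large $N$, take $y$ satisfying the
conclusions of the lemma, put $z=Qy$, and choose a labeling $y'$ with
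$y'_wz_w=|z_w|$ for all $w$. Suppose that $q\in\calR(n)$ has
$|y'_w-q_w|\le1-\beta$ for all $w$. Then $y'_wq_w\ge\beta$ and
$\|q\|\le2\sqrt T$, so
\[
2\gamma T\ge\ip y{Qq}=\ip zq\ge\beta\sum_w|z_w|
\ge\beta\ip zy=\beta\|z\|^2\ge\beta(1-\delta-\gamma)T .
\]
This contradicts the choice of $\gamma$. The infimum is thus at least
$1-\beta$, and $q=0$ shows that it is at most $1$. Letting $\beta$ tend to
$0$ slowly finishes the proof of Theorem~\ref{approx}.

\medskip

The first parts of Theorems~\ref{structure} and~\ref{approx} give the
dimension required by exact realization.

\begin{corollary}
With high probability, the least $n$ for which a random labeling belongs to
$\calR(n)$ is $T^{1/2+o(1)}$.
\end{corollary}

\section{Realizations by classifiers}

From now on only the signs of the scores matter.

\begin{theorem}\label{main}
Let $0<\alpha<1/2$, $n=\lfloor T^\alpha\rfloor$ and
$\delta=\rho(1/\alpha-1)$. For a random labeling $y$, put
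\[
r=\max_{q\in\calR(n)}\rate qy .
\]
\begin{enumerate}
\item Suppose that $\alpha<\alpha_0$, and fix $0<\gamma<1/2$ with
$H(\gamma)+H(\delta)<1$. Then $r<1-\gamma$ with high probability.
\item Suppose that $m/N^2\to\infty$, and fix $\gamma>0$. Then
$r\ge\min(1,\frac12+\delta)-\gamma$ with high probability.
\end{enumerate}
In particular, when $m/N^2\to\infty$, the best classification rate tends to
$1$ in probability if and only if $\alpha\ge1/(1+\sqrt e)$.
\end{theorem}

\pf
Given a subspace $K\subseteq\bbR^\Omega$, let $\phi_w$ be the orthogonal
projection onto $K$ of the $w$th unit vector. Since
$\ip{\phi_w}\kappa=\kappa_w$ for $\kappa\in K$, we also regard $\phi_w$ as
the $w$th coordinate form on $K$.

We start with part~(1). Applying (B) to all the parameters at once would
lose the constant. The following lemma applies it only to the nonlinear ones.

\begin{lemma}\label{count}
Let $\dim K=k$, and let $v:\bbR^s\to\bbR^\Omega$ be a polynomial map of
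degree at most $2$, with $s<T$. There is a set $\Sigma$ of at most
\[
(8eT)^{s+1}\sum_{i\le k}\binom Ti
\]
labelings such that, for each $q\in K+v(\bbR^s)$, some member of $\Sigma$
agrees with the sign of $q$ wherever $q$ is nonzero.
\end{lemma}

\pf
Call $B\subseteq\Omega$ independent if $(\phi_w)_{w\in B}$ is linearly
independent. There are at most $\sum_{i\le k}\binom Ti$ such sets. Given an
independent $B$ and $x\in\bbR^\Omega$, invertibility of the Gram matrix
shows that there is a unique vector $\kappa=\sum_{w\in B}\mu_w\phi_w$ for
which $\kappa+x$ vanishes on $B$. Define a linear map $\Lambda_B$ by
\[
\Lambda_B(x)_w=\begin{cases}\mu_w&\mbox{if }w\in B,\\
\kappa_w+x_w&\mbox{if }w\notin B.\end{cases}
\]
For $w\notin B$, the form $\Lambda_B(\cdot)_w$ is nonzero, because $\kappa$
depends only on the coordinates of $x$ in $B$. Fix a vector $z$ at which
none of these finitely many forms vanishes. The case $B=\emptyset$ shows
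that $z$ has no zero coordinate.

Let $\Sigma$ consist of all sign vectors of the maps
$(\xi,\eta)\mapsto\Lambda_B(v(\xi)+\eta z)$ on $\bbR^{s+1}$, as $B$ ranges
over the independent sets. By (B), its size is within the stated bound.

Now let $q=\kappa^0+v(\xi)$ with $\kappa^0\in K$, and put
$x=v(\xi)+\eta z$. For all sufficiently small $\eta>0$, the vector
$\kappa^0+x$ has no zero coordinate, its sign vector $\sigma$ agrees with
the sign of $q$ wherever $q$ is nonzero, and $\Lambda_B(x)_w\ne0$ for all
independent $B$ and all $w\notin B$. It suffices to show that
$\sigma\in\Sigma$.

The polyhedron
\[
\{\,\kappa\in K\mid\sigma_w(\kappa_w+x_w)\ge0\mbox{ for all }w\,\}
\]
contains $\kappa^0$. Let $\kappa$ be its point of least norm. The optimality
conditions express $\kappa$ as a nonnegative combination of the vectors
$\sigma_w\phi_w$ for which $\kappa_w+x_w=0$. By Carath\'eodory's theorem for
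cones, we may take the combination to have positive coefficients and to be
indexed by an independent set $B$. For $w\in B$, the number
$\Lambda_B(x)_w=\mu_w$ then has sign $\sigma_w$. For $w\notin B$, the number
$\sigma_w\Lambda_B(x)_w$ is nonnegative and nonzero. Hence $\sigma$ is the
sign vector of $\Lambda_B(x)$, which proves the lemma.

\medskip

Apply the lemma to $K^+$ and $v$ from Theorem~\ref{structure}. Since
$\delta<1/2$ and $s\log T=o(T)$, we get $|\Sigma|\le2^{(H(\delta)+o(1))T}$.
If $r\ge1-\gamma$, then $y$ is within Hamming distance $\gamma T$ of
$\Sigma$. This has probability at most
\[
2^{(H(\delta)+H(\gamma)-1+o(1))T},
\]
which proves part~(1).

For part~(2) we need a substitute for general position. Suppose that $m>d$,
and fix distinct letters $a_1,\ldots,a_{d+1}$. Let $W_d$ be the set of
rearrangements of $a_1\cdots a_d$. For
$X\subseteq W_d\setminus\{a_1\cdots a_d\}$, put
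\[
F_d(X)=\begin{cases}1&\mbox{if }a_1\cdots a_d\in\operatorname{span}X+J_t,\\
0&\mbox{otherwise.}\end{cases}
\]
Let $h_d(\theta)$ be the mean of $F_d$ on a $\theta$-random subset. It is a
nondecreasing polynomial function on $[0,1]$. By renaming letters, any word
with $d$ distinct letters gives the same function $h_d$.

\begin{lemma}\label{indep}
If $t\to\infty$ and $d/t\to x\in(1,\infty)$, then $h_d(\theta)\to0$ for each
fixed $\theta$ with $0<\theta<\rho(x)$.
\end{lemma}

\pf
Give the words of $W_d$ independent arrival times, uniform in $[0,1]$. By
Lemma~\ref{dimension}, exactly $\nu(d,t)\,d!$ words lie outside the span
modulo $J_t$ of the earlier words. A word arriving at time $\theta$ has this
property with probability $1-h_d(\theta)$. Therefore
\begin{equation}\label{area}
\int_0^1\bigl(1-h_d(\theta)\bigr)\,d\theta=\nu(d,t).
\end{equation}

Next we compare lengths $d$ and $d+1$, keeping $t$ fixed. Let $X$ be a
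$\theta$-random subset of $W_{d+1}\setminus\{a_1\cdots a_{d+1}\}$, where
$0<\theta<1$. Let $F^L(X)$ and $F^R(X)$ be the indicators of the respective
events
\begin{align*}
a_1\cdots a_d&\in\operatorname{span}\{\,w\mid wa_{d+1}\in X\,\}+J_t,\\
a_2\cdots a_{d+1}&\in\operatorname{span}\{\,w\mid a_1w\in X\,\}+J_t .
\end{align*}
Both have mean $h_d(\theta)$. Both are at most $F_{d+1}(X)$, since $J_t$ is
a two-sided ideal. With $\Delta=h_{d+1}-h_d\ge0$, it follows that
\begin{equation}\label{close}
\bbE(F^L-F^R)^2\le2\Delta(\theta).
\end{equation}
Moreover, (\ref{area}) and (A) give
\begin{equation}\label{small}
\int_0^1\Delta(\theta)\,d\theta=\nu(d,t)-\nu(d+1,t)\longrightarrow0 .
\end{equation}

We use this to bound the influences of $F_d$. Identify the word
$a_{\pi(1)}\cdots a_{\pi(d)}$ with the permutation $\pi$ of $\mathbb Z$ that
fixes every integer outside $\{1,\ldots,d\}$, and do likewise for $W_{d+1}$.
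Let $g(\pi)$ be the influence of $\pi$ on $F_d$ at $\theta$. Put $g(\pi)=0$
for the identity and for all finitely supported permutations outside $W_d$.
Let $\tau$ be the shift $i\mapsto i+1$, and put
$\tilde g(\pi)=g(\tau^{-1}\pi\tau)$. The influences of $F^L$ are given by
$g$. Renaming $a_{i+1}$ as $a_i$ shows that those of $F^R$ are given by
$\tilde g$. Both functions vanish outside $W_{d+1}$.

The random variables
$(\mathbf 1_{\pi\in X}-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal and
have mean zero. The corresponding coefficients of $F^L$ and $F^R$ are their
influences multiplied by $\sqrt{\theta(1-\theta)}$. The variance of $F^L$ is
at most $1/4$, so Bessel's inequality and (\ref{close}) give
\[
\|g\|_2^2=\|\tilde g\|_2^2\le\frac1{4\theta(1-\theta)},\qquad
\|g-\tilde g\|_2^2\le\frac{2\Delta(\theta)}{\theta(1-\theta)} .
\]
If $\pi\in W_d$ is not the identity, its conjugates $\tau^{-i}\pi\tau^i$,
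for $i\ge0$, are distinct and eventually leave $W_d$. Telescoping $g^2$
along this sequence and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{influence}
g(\pi)^2\le\sum_{\pi'}\bigl|g(\pi')^2-\tilde g(\pi')^2\bigr|
\le\|g-\tilde g\|_2\,\|g+\tilde g\|_2
\le\frac{\sqrt{2\Delta(\theta)}}{\theta(1-\theta)} .
\end{equation}

Suppose now that the lemma fails. Along a subsequence we then have
$h_d(\theta_0)\ge\beta$, for some fixed $\beta>0$ and $0<\theta_0<\rho(x)$.
Fix $\theta_1\in(\theta_0,\rho(x))$. Monotonicity and (\ref{area}) give
\[
1-h_d(\theta_1)\ge\nu(d,t)-\theta_1\longrightarrow\rho(x)-\theta_1>0 .
\]
Thus $h_d(1-h_d)$ is bounded away from $0$ on $[\theta_0,\theta_1]$ for
large $d$ in the subsequence. On a subset of this interval having at least
half its measure, $\Delta\le2(\theta_1-\theta_0)^{-1}\int_0^1\Delta$. By
(\ref{small}) and (\ref{influence}), the largest influence tends to $0$
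uniformly on that subset. By (D), $h_d'$ tends to infinity uniformly there.
This contradicts $h_d'\ge0$ and $\int_0^1h_d'\le1$, and proves the lemma.

\medskip

It remains to turn linear independence into correct signs. For a subspace
$K$ and a set $X\subseteq\Omega$, put
\[
\dep(X)=\bigl\{\,w\in\Omega\bigm|
\phi_w\in\operatorname{span}\{\phi_{w'}\mid w'\in X\setminus\{w\}\}\,\bigr\}.
\]

\begin{lemma}\label{signs}
Fix $0<\theta\le1/2$. Suppose that $K$ contains the all-ones vector, and
that $\bbE|\dep(X)|=o(T)$ for a $\theta$-random subset $X$ of $\Omega$. Then
with high probability some $q\in K$ has $\rate qy\ge\frac12+\theta-o(1)$.
\end{lemma}

\pf
Choose $\eta=\eta(N)\to0$ so that $|\dep(X)|\le\eta T$ with high
probability. We can generate $X$ as a uniformly random subset of a
$2\theta$-random set $Y$. Hence there is a fixed $Y$, of size
$(2\theta+o(1))T$, at least half of whose subsets $X$ satisfy
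$|\dep(X)|\le\eta T$. There are only $2^{o(T)}$ subsets of $\Omega$ of size
at most $\eta T$. So one such set $B$ equals $\dep(X)$ for $2^{|Y|-o(T)}$
subsets $X$ of $Y$.

Put $Y'=Y\setminus B$ and order it arbitrarily. Since $|B|=o(T)$, these sets
$X$ give $2^{|Y'|-o(T)}$ distinct subsets $X\setminus B$ of $Y'$. None of
them contains a broken circuit of $(\phi_w)_{w\in Y'}$. Indeed, if
$C\subseteq Y'$ is a circuit, $w\in C$ and $C\setminus\{w\}\subseteq X$,
then $w\in\dep(X)=B$, which is impossible. The forms $\phi_w$ are nonzero
because $K$ contains the all-ones vector. By (C), the set $\Sigma'$ of sign
vectors of $(\phi_w)_{w\in Y'}$ has at least $2^{|Y'|-o(T)}$ elements.

Let $D$ be the Hamming distance from $y|_{Y'}$ to $\Sigma'$. The bounded
differences inequality gives
\[
2^{-o(T)}\le\Pr(D=0)\le\exp\bigl(-2(\bbE D)^2/T\bigr).
\]
Thus $\bbE D=o(T)$, and $D=o(T)$ with high probability.

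Choose $q\in K$, depending only on $y|_{Y'}$, whose sign vector on $Y'$ is a
nearest member of $\Sigma'$. By adding a small multiple of the all-ones
vector, we may assume that $q$ has no zero coordinate. The labels outside
$Y'$ are independent of $q$, so with high probability $q$ gets
$(T-|Y'|)/2+o(T)$ of them right. Its rate is then at least
$2\theta+(1-2\theta)/2-o(1)$, as claimed.

\medskip

To prove part~(2) of the theorem, take $K=K^-\subseteq\calR(n)$, with
$t=t^-$ and $d=N-t$. Then $d/t\to1/\alpha-1>1$. Fix $\theta$ with
$0<\theta<\min(\delta,1/2)$. The algebra map $U\to\bbR$ that sends every
letter to $1$ annihilates $P_j$ for $j\ge2$, so $K$ contains the all-ones
vector.

Under (\ref{dual}), the form $\phi_w$ is the class of $w$. That space is a
direct sum, indexed by the prefix of length $t$ and the multiset of the last
$d$ letters. Whether $w\in\dep(X)$ depends only on the words of $X$ in the
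same summand as $w$. If the last $d$ letters of $w$ are distinct, this event
therefore has probability exactly $h_d(\theta)$. The proportion of other
words is at most $d^2/m$. By Lemma~\ref{indep} and the hypothesis on $m$,
\[
\bbE|\dep(X)|\le\bigl(h_d(\theta)+N^2/m\bigr)T=o(T).
\]
Lemma~\ref{signs} gives $r\ge\frac12+\theta-o(1)$ with high probability.
Taking $\theta$ close to $\min(\delta,1/2)$ proves part~(2). The last
assertion of Theorem~\ref{main} follows because $\delta\ge1/2$ exactly when
$\alpha\ge\alpha_0$.

\begin{rmk}
{\rm
If $f$ and the vector fields are required to be linear, the
$m^{\lfloor N/2\rfloor}\times m^{\lceil N/2\rceil}$ matrix of scores has
rank at most $n$. For $\alpha<1/2$, factoring this matrix gives the outer
inclusion of Theorem~\ref{structure} with $K^+=0$. The lower bound proofs
then apply with $\delta=0$. The least mean square error tends to $1$, and
the best classification rate tends to $1/2$.
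}
\end{rmk}

\begin{rmk}
{\rm
We have not proved part~(2) of Theorem~\ref{main} for a fixed alphabet. In
that case our results determine the mean square error, and they place the
critical exponent for classification between $1/(1+\sqrt e)$ and $1/2$.
}
\end{rmk}

\end{document}
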